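# The Worst-Case Null Law of the Likelihood-Ratio Test for Action Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning (RL) agent can decide whether to plan ahead by testing whether its actions affect the state transitions. Epperlein et al. use a likelihood-ratio (LR) test for this purpose and calibrate it by Wilks' theorem. The data, however, are collected by the agent itself. We ask how often a learner can make the test report an influence that does not exist, and we find the exact asymptotic answer for learners with a given exploration rate and regret budget. After centering by an explicit iterated-logarithm term, the worst-case distribution of the statistic converges to a law that we compute. This law is neither chi-squared nor a convolution of Gumbel laws, and in the smallest case it is given by a Bessel function. The proof rests on a sharp maximal inequality for several martingales that are advanced one at a time. It follows that the chi-squared test can have Type 1 error arbitrarily close to one, and we determine the correct critical value up to $o(1)$.

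## 1 Introduction

Many decision problems come with no indication of whether the environment reacts to the decision maker. If it does not, maximizing the immediate reward is optimal. If it does, planning may be needed. The RLAPSE framework of Epperlein et al. [1] leaves this choice to an *orchestrator*, which applies an LR test to the observed transitions. Their analysis concentrates on Type 2 errors, in which a real influence is missed. The probability of a Type 1 error is taken to be the nominal level $\alpha$, whichever learning algorithms are in use.

Consider their example of a broker choosing among suppliers, and suppose that prices ignore the broker entirely. By chance, the few orders placed with a minor supplier may have been followed by unusual price movements. If the broker now stops using that supplier, the accident is never averaged away. A broker who continues to sample unremarkable state-action pairs, and leaves remarkable ones alone, accumulates evidence of market power that it does not have.

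We ask how much such evidence a learner can accumulate. This is a control problem, because the learner must decide which pair to resample, and resampling may destroy the evidence already held. We solve the problem in the limit.

### 1.1 Paper structure

Section 2 recalls the test. Section 3 poses the question and discusses earlier work. Section 4 states the results, Section 5 works out the broker example, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Primer on the likelihood-ratio orchestrator

Consider a Markov decision process (MDP) with $N\ge2$ states, $A\ge2$ actions and deterministic rewards $r(s,a)$. It is *uncontrolled* if the law $p_s$ of the state following $s$ does not depend on the action. The *myopic* policy $\pi^C(s)=\arg\max_a r(s,a)$ is then optimal, and the regret after $T$ steps is
$$\sum_{t<T}\bigl[r(s_t,\pi^C(s_t))-r(s_t,a_t)\bigr].$$

Let $n(s,a)$ count the plays of $(s,a)$ in the first $T$ transitions. Let $\hat p_{s,a}$ be the empirical law of the states that followed them, and let $\hat p_s$ be the same law pooled over actions. The LR statistic for the null hypothesis that the MDP is uncontrolled is
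$$L=2\sum_{s,a}n(s,a)\,\mathrm{KL}(\hat p_{s,a}\,\|\,\hat p_s).$$
Following Wilks [2], the orchestrator rejects when $L$ exceeds the $1-\alpha$ quantile of the $\chi^2$ law with $N(A-1)(N-1)$ degrees of freedom.

## 3 False alarms caused by the learner

Fix an uncontrolled MDP in which all transition probabilities are positive and each state has a unique myopic action. We call the pairs $(s,a)$ with $a\ne\pi^C(s)$ *cells*, and put
$$m=N(A-1),\qquad k=N-1.$$
There are $m$ cells, each with $k$ free parameters.

A *learner* is any randomized rule that chooses actions from the history. Let $\mathcal L(T,\varepsilon,R)$ be the class of learners with two properties:

- At every step, each action has conditional probability at least $\varepsilon/A$. We allow $\varepsilon=0$.
- The expected regret after $T$ steps is at most $R$.

Exploration forces of order $\varepsilon T$ plays of each cell, and the regret budget allows of order $R$. The learner's freedom is measured by
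$$\Lambda=\ln(R/w),\qquad w=\max\{1,\varepsilon T\}.$$
We seek the largest rejection probability in $\mathcal L(T,\varepsilon,R)$ when $\Lambda$ is large.

### 3.1 Related work

Optional stopping has long been known to invalidate fixed-sample tests [3]. For one sequence of observations, the Darling–Erdős theorem [4] and its multivariate form [5] give a Gumbel limit for the largest standardized partial sum. Our centering per cell is theirs. Applying these theorems to each cell separately bounds $L$ by a sum of Gumbel variables. That bound describes a learner who can see the future, and it is not sharp.

For adaptively sampled bandit arms, Kaufmann and Koolen [6] prove finite-sample upper bounds on sums of KL statistics, with one iterated-logarithm term per arm. They use the method of mixtures [7], as we do. Vovk and Wang [8] show that an iterated logarithm is unavoidable for a single adaptively sampled probability, even at a fixed horizon. These results do not identify a worst-case distribution, and we know of none that does so for several arms.

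Classical limits survive when the sample sizes stabilize around deterministic values [9], and randomization tests are available when the learner's action probabilities are known [10]. A Bayesian alternative to the orchestrator is studied in [11].

For one martingale, our inequality reduces to a classical drawdown formula [12]. For several, it is a switching problem of the kind studied by Mandelbaum, Shepp and Vanderbei [13], with a payoff that depends on running minima. We use Azéma–Yor martingales [14] and an interchange argument in the tradition of Gittins [15].

The analysis has three steps:

A) prove a sharp inequality for martingales that are advanced one at a time;

B) express $L$ through such martingales, and construct a learner that attains the bound;

C) deduce the critical value for the orchestrator.

## 4 Main results

### Preliminaries

**Definition 1.** For $m\ge1$, let $a_0=1$, let $a_n=0$ for $n<0$, and set
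$$a_n=-n^{-m}\sum_{i=1}^m\binom mi(n-i)^{m-i}a_{n-i}\qquad(n\ge1),\tag{1}$$
with $0^0=1$. Define
$$F_m(y)=\sum_{n\ge0}a_n\bigl(me^{-y/m}\bigr)^n,\qquad y\in\mathbb R.$$

**Definition 2.** A *vanishing martingale* is a continuous, strictly positive martingale $M$ with $M(0)=1$ and $M(t)\to0$ almost surely. Its running minimum is $\underline M(t)=\min_{t'\le t}M(t')$, and its *drawup* is $D=M-\underline M$. For $\rho\ge0$, put
$$\tau(\rho)=\inf\{t:D(t)>\rho\,\underline M(t)\},\qquad C(\rho)=\underline M(\tau(\rho)).$$

By the Dambis–Dubins–Schwarz theorem, every vanishing martingale is a time change of geometric Brownian motion. Hence $\tau(\rho)$ is finite, and the law of the process $C$ does not depend on $M$. This process is positive, nonincreasing and right-continuous, with $C(0)=1$.

**Lemma 1.** *For independent copies $C_1,\dots,C_m$ of $C$, the variable*
$$\Xi=\sup_{\rho>0}\sum_{i=1}^m\ln\bigl(\rho\,C_i(\rho)\bigr)$$
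*has distribution function $F_m$, which is continuous and strictly increasing. Moreover, $1-F_m(y)\sim e^{-y}$ as $y\to\infty$, and*
$$F_1(y)=\exp(-e^{-y}),\qquad F_2(y)=\exp(-2e^{-y/2})\,I_0\bigl(2\sqrt2\,e^{-y/4}\bigr),$$
*where $I_0$ is the modified Bessel function.*

The proof is in Section A.1.

### 4.1 Maximal inequality for scheduled martingales

Let $M_1,\dots,M_m$ be vanishing martingales with respect to independent filtrations. A *schedule* starts $m$ clocks at zero and repeatedly advances one of them by one unit, stopping after finitely many steps. Its decisions may use what each filtration has revealed up to its current clock. They may also use auxiliary randomness independent of the filtrations.

**Theorem 2.** *For every schedule with final clocks $n_1,\dots,n_m$, and every $y\in\mathbb R$,*
$$\mathbb P\Bigl(\prod_{i=1}^mD_i(n_i)\ge e^y\Bigr)\le1-F_m(y).$$

The proof is in Sections A.2 and A.3. The extremal rule always advances the martingale with the smallest relative drawup $D_i/\underline M_i$. The proof of the next theorem shows that the bound cannot be lowered.

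### 4.2 Worst-case law of the test statistic

Put
$$b=\ln\Lambda+\frac k2\ln\ln\Lambda-\ln\Gamma(k/2).$$

**Theorem 3.** *Along any sequence of parameters $(T,\varepsilon,R)$ with $R/w\to\infty$ and $R/T\to0$, and for every $y\in\mathbb R$,*
$$\sup_{\mathcal L(T,\varepsilon,R)}\mathbb P\bigl(L>2mb+2y\bigr)\longrightarrow1-F_m(y).$$
*The upper bound covers learners that know the MDP. Algorithm 1, which is given neither the transitions nor the rewards, comes arbitrarily close to the limit for suitable inputs.*

The proof is in Sections A.4 and A.5. The algorithm uses
$$n_-=\lceil w\Lambda^2\rceil,\qquad n_+=\lfloor R/\Lambda^2\rfloor,\qquad c(n)=\frac{\ln(R/n)}{\Lambda}.$$
Here $c(n)$ is the fraction of a cell's range of sample sizes, on a logarithmic scale, that remains after $n$ plays. The algorithm equalizes across cells the ratio of evidence held to range remaining.

**Algorithm 1 (extremal learner).** The inputs are $T,\varepsilon,R$, a target $y'$, and levels $0<\rho_1<\dots<\rho_J$. At each step, play uniformly at random with probability $\varepsilon$. Otherwise act as follows.

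1. By default, play an action not yet tried in the current state if there is one, and the myopic action otherwise.
2. At time $\lfloor T/2\rfloor$, freeze the pooled estimates $\tilde p_s$. If a pair is untried or an estimated probability is zero, skip step 3. For a cell $i=(s,a)$, let $\hat p_{i,n}$ be the empirical law of its first $n$ outcomes, and put
$$\tilde u_i(n)=\frac n2\sum_{s'}\frac{(\hat p_{i,n}(s')-\tilde p_s(s'))^2}{\tilde p_s(s')}.$$
3. Search in rounds $j=1,\dots,J$.
   - For each cell $i$ in turn, read its outcomes up to the first $n\in[n_-,n_+]$ with $e^{\tilde u_i(n)-b}\ge\rho_jc(n)$. Call this index $\nu_{ij}$. If there is none, end the search.
   - When a needed outcome has not yet been collected, play the cell's action at the next opportunity. Use the default in other states.
   - After round $j$, end the search if $\sum_i(\tilde u_i(\nu_{ij})-b)\ge y'$.
4. Use the default until time $T$.

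### 4.3 Critical values for the orchestrator

**Corollary 4.** *Let $\alpha,\delta\in(0,1)$.*

*(i) There is a constant $K$, depending on $\alpha$, $\delta$ and the MDP, with the following property. Whenever $Kw\le R\le T/K$, some learner in $\mathcal L(T,\varepsilon,R)$ makes the $\chi^2$ test of nominal level $\alpha$ reject with probability at least $1-\delta$.*

*(ii) In the regime of Theorem 3, the worst-case Type 1 error of the test $\{L>x\}$ tends to $\alpha$ if and only if*
$$x=2mb+2F_m^{-1}(1-\alpha)+o(1).$$

*Proof.* If (i) failed for every $K$, it would fail along a sequence covered by Theorem 3. Along that sequence $b\to\infty$ while the $\chi^2$ quantile is fixed, so the worst-case rejection probability tends to one. This is a contradiction. Part (ii) follows from Theorem 3 because $F_m$ is continuous and strictly increasing. ∎

By part (i), a constant multiple of the regret that exploration already costs is enough to produce a false alarm. Identifying the Type 1 error with $\alpha$, as in [1], therefore requires an assumption on the learning algorithms.

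## 5 Evaluation

We evaluate the formulas on the uncontrolled toy broker of [1], which has two suppliers and two prices each. Here $N=4$ and $A=2$, all transition probabilities equal $1/4$, and the first supplier is always strictly better. Thus $m=4$ and $k=3$. With $\xi=4e^{-y/4}$, recursion (1) gives
$$1-F_4(y)=\frac{\xi^4}{256}-\frac{\xi^5}{625}+\frac{17\,\xi^6}{51840}-\cdots,$$
and $F_4^{-1}(0.95)\approx2.0$. At level $0.05$, the $\chi^2_{12}$ critical value of about $21.0$ is replaced asymptotically by about
$$8\ln\Lambda+12\ln\ln\Lambda+5.0.$$
Limits of Darling–Erdős type are approached slowly, so this expression is not a finite-sample guarantee.

Maximizing each cell separately would give a sum of $m$ Gumbel variables, whose tail is asymptotic to $y^{m-1}e^{-y}/(m-1)!$. The true worst-case tail is asymptotic to $e^{-y}$ for every $m$. The polynomial factor disappears because a learner cannot return to an earlier sample size.

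## 6 Conclusions

We have determined the largest asymptotic probability with which a learner can persuade the LR orchestrator that an uncontrolled environment is controlled. The answer supplies a worst-case replacement for Wilks' theorem, an extremal learner, and the corresponding critical values.

The result concerns a fixed MDP and a prescribed testing time. It does not assert that Q-learning behaves like the extremal learner. Ties between myopic actions, and state spaces that grow with $T$, remain open.

## A Appendix

### A.1 Proof of Lemma 1

Recursion (1) gives $|a_n|\le(2^m/n)\max_{1\le i\le m}|a_{n-i}|$, so $f(\xi)=\sum_n a_n\xi^n$ is entire. It also gives $a_n=0$ for $0<n<m$ and $a_m=-m^{-m}$, which proves the tail estimate. Comparing coefficients shows that (1) is equivalent to
$$\sum_{n\ge0}a_n\xi^n(n+\xi)^m=0\quad\text{for all }\xi.\tag{2}$$

For $m=1$ this gives $f=e^{-\xi}$. For $m=2$, write $\vartheta=\xi\,d/d\xi$, so that (2) reads $\vartheta^2f+2\xi\vartheta f+\xi^2f=0$. Substituting $f=e^{-\xi}g$ gives $\vartheta^2g=\xi g$. Hence $g=\sum_n\xi^n/(n!)^2=I_0(2\sqrt\xi)$.

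We now identify the law of $\Xi$. For $\lambda\ge0$, the process $\underline M^\lambda+\lambda\underline M^{\lambda-1}D$ is a local martingale by Itô's formula, since $\underline M$ decreases only when $D=0$. Up to time $\tau(\rho)$ it is bounded by $1+\lambda\rho$. By optional stopping, $(1+\lambda\rho)C(\rho)^\lambda$ is a martingale in $\rho$ with mean one. In particular, $-\ln C(\rho)$ is exponential with mean $\rho$.

Fix $y$ and define
$$\xi(\rho)=me^{-y/m}\prod_iC_i(\rho)^{1/m},\qquad Q(\rho)=\sum_na_n\,\xi(\rho)^n\Bigl(1+\frac{n\rho}m\Bigr)^m.$$
By independence, each term is a martingale. On bounded intervals of $\rho$ the series converges uniformly and is bounded by a constant. So $Q$ is a martingale with $Q(0)=F_m(y)$.

Let $\rho^*$ be the first $\rho$ with $\rho\,\xi(\rho)\ge m$, or equivalently $\rho^m\prod_iC_i(\rho)\ge e^y$. The process $\rho\,\xi(\rho)$ is right-continuous and has no upward jumps. Equality therefore holds at a finite $\rho^*$, and (2) gives $Q(\rho^*)=0$.

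For $m\le\rho<\rho^*$ we have $\xi(\rho)<1$, and thus
$$|Q(\rho)-1|\le\Bigl(\frac{\rho\,\xi(\rho)}m\Bigr)^m\sum_{n\ge m}|a_n|(1+n)^m.$$
The right side is bounded on $\{\rho<\rho^*\}$. It tends to zero in probability as $\rho\to\infty$, by the exponential law above. Optional stopping now yields $F_m(y)=\mathbb P(\rho^*=\infty)$.

Consequently $\mathbb P(\Xi<y)\le F_m(y)\le\mathbb P(\Xi\le y)$ for all $y$. Since $F_m$ is continuous, it is the distribution function of $\Xi$. It is analytic and nonconstant, so it is strictly increasing. ∎

### A.2 A game with tokens

Fix $q>1$. There are $m$ tokens with heights $h_1,\dots,h_m\in\{0,1,\dots\}$, and a player moves one token at a time.

- A token at positive height rises by one with probability $1/(q+1)$, and otherwise falls by one.
- A token at height zero rises by one with probability $1/q$, and otherwise stays. We call the latter outcome a *loss*.

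The score increases by one after a rise, and decreases by one after any other move.

**Lemma 5.** *For every integer $d\ge1$, always moving a lowest token maximizes the probability that the score ever exceeds its initial value by $d$.*

*Proof.* Let $U(d,h)$ be the failure probability of this rule, with $U(0,h)=0$. By symmetry, it does not depend on how ties are broken.

*Decomposition into jobs.* A *job of type $j$* moves one token from height $j$ until it first reaches $j+1$. It changes the score by $1-X_j$, where $X_j$ counts its losses. The score cannot exceed its value at the start of the job before the job's last move.

The quantity $q^{\text{height}}$, set to zero at the first loss, is a martingale. A token at height $j'\le j$ therefore reaches $j+1$ without a loss with probability $q^{j'-j-1}$. Hence
$$\mathbb P(X_j\ge x)=(1-q^{-1})(1-q^{-j-1})^{x-1},\qquad x=1,2,\dots,$$
so $X_j$ is stochastically increasing in $j$.

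Token $i$ has jobs of types $h_i,h_i+1,\dots$ ahead of it. The lowest-token rule performs the combined multiset $\mathcal J$ of jobs in increasing order. It fails exactly when no partial sum of the independent variables $1-X_j$ reaches $d$. Denote this probability by $U(d;\mathcal J)$. It is nondecreasing in $d$. It does not increase when a job is replaced by one of smaller type, since the sorted list then decreases termwise.

*Interchange of two moves.* Let $G_i$ be the transition operator on pairs $(d,h)$ for a move of token $i$, with $d=0$ absorbing. Let $\gamma_i$ be the probability that token $i$ rises. Suppose that $i$ is a lowest token and $h_l>h_i$. We claim that
$$G_lG_iU(d,h)\ge G_iG_lU(d,h).\tag{3}$$

For $d\ge2$, both moves are always made and the two sides agree. For $d=1$, the terms in which neither token rises cancel, and (3) becomes
$$(1-\gamma_l)\gamma_i\,U(1,h')\ge(1-\gamma_i)\gamma_l\,U(1,h'').\tag{4}$$
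Here $h'$ results when only $i$ rises, and $h''$ when only $l$ rises.

Let $\mathcal J$ be the jobs that would remain if both rose. The jobs of $h'$ are then $\mathcal J+\{h_l-1,h_l\}$.

If $h_i\ge1$, the jobs of $h''$ are $\mathcal J+\{h_i-1,h_i\}$, and $\gamma_i=\gamma_l$. Monotonicity gives (4).

If $h_i=0$, the jobs of $h''$ are $\mathcal J+\{0\}$, and
$$U(1,h')\ge U(1;\mathcal J+\{0,0\})\ge\mathbb P(X_0\ge1)\,U(1;\mathcal J+\{0\})=(1-\gamma_i)\,U(1,h'').$$
Since $(1-\gamma_l)\gamma_i=1/(q+1)=\gamma_l$, this again gives (4).

*Verification.* Put $\Delta_l=G_lU-U$. It vanishes when $d=0$ or when $l$ is a lowest token. Otherwise, a lowest token $i$ remains lowest after $l$ moves, so (3) gives
$$\Delta_l=G_lG_iU-G_iU\ge G_i\Delta_l.$$
Iterate this inequality along the lowest-token rule until $d=0$ or $l$ becomes lowest. That time is almost surely finite and $\Delta_l$ is bounded, so $\Delta_l\ge0$.

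Thus $1-U$ is a nonnegative supermartingale under every rule. It equals one upon success, which proves the lemma. ∎

### A.3 Proof of Theorem 2

*Embedding the tokens.* Give each martingale $M$ a floor $\phi$, initially $1/q$, and a height $h$, initially zero. At the start of each move we will have
$$Y:=M-\phi=(q-1)q^h\phi.$$

- If $h\ge1$, run $M$ until $M-\phi$ equals $qY$ or $Y/q$, and raise or lower $h$ accordingly.
- If $h=0$, run $M$ until $M-\phi$ equals $qY$ or $0$. In the first case raise $h$. In the second, record a loss and replace $\phi$ by $\phi/q$.

Every move ends because $M\to0$. Optional stopping gives exactly the conditional probabilities of the game. Each move multiplies $Y$ by $q$ or $1/q$ according to the change in score, so $\log_q\prod_iY_i$ is the score plus a constant.

At all times $\phi\le\underline M\le q\phi$. During a move, $D$ is therefore at most $q$ times the initial value of $Y$, and at most $q^2$ times its final value.

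*Following a schedule.* Before the schedule advances clock $i$ to a value $n$, let the player move token $i$, if necessary, until the end time of its latest move is at least $n$. This takes finitely many moves, since $M_i$ is continuous and positive.

The player has then seen everything the schedule needs, and each of its decisions uses only information already revealed. By independence of the filtrations, each new move has the prescribed conditional law. So this is a legitimate rule in the game.

When the schedule stops, each clock is zero or lies within the latest move of its token. Hence
$$\prod_iD_i(n_i)\le q^{2m}\prod_iY_i.$$
By Lemma 5, the probability in Theorem 2 is at most the probability that $\prod_iY_i$ ever reaches $q^{-2m}e^y$ under the lowest-token rule.

*Bounding that rule.* At any stage, let $j$ be the largest height that every token has visited. All current heights are at most $j+1$. Let $\phi_i$ be the floor of token $i$ when it first visited $j$. Floors only decrease, so currently $Y_i\le q\,(q-1)q^j\phi_i$.

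Define $\rho\ge0$ by $(q-1)q^j=q\rho+q-1$. At that first visit,
$$\frac{M_i}{\underline M_i}\ge\frac{1+(q-1)q^j}{q}=1+\rho.$$
Thus $\phi_i\le C_i(\rho')$ for all $0\le\rho'<\rho$, which gives $\rho\prod_i\phi_i^{1/m}\le e^{\Xi/m}$. Since also $\phi_i\le1$,
$$\prod_iY_i^{1/m}\le q\bigl(qe^{\Xi/m}+q-1\bigr).$$
The probability in Theorem 2 is therefore at most
$$\mathbb P\bigl(q^3(qe^{\Xi/m}+q-1)\ge e^{y/m}\bigr).$$
Let $q\downarrow1$ and apply Lemma 1. ∎

### A.4 The evidence in one cell is a drawup

From now on, limits are taken along the sequence in Theorem 3. Put $\ell=\ln\Lambda$. The letter $K$ denotes constants that depend only on the MDP, and "with high probability" means with probability tending to one.

Consider independent outcomes with law $p=p_s$. Let $\hat p_n$ be the empirical law of the first $n$, and put
$$u(n)=n\,\mathrm{KL}(\hat p_n\|p),\qquad u(0)=0.$$
Choose an $\mathbb R^k$-valued function $Z$ of one outcome with mean zero and identity covariance. Let $S_n$ be its partial sums and $z_n=S_n/\sqrt n$. Then $|z_n|^2$ is Pearson's statistic, so
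$$u(n)\le|z_n|^2,\qquad u(n)=\tfrac12|z_n|^2+O\bigl(|z_n|^3/\sqrt n\bigr).\tag{5}$$

Hoeffding's maximal inequality on dyadic blocks gives, for $1\le n'\le n''$,
$$\mathbb P\Bigl(\max_{n'\le n\le n''}|z_n|^2>x\Bigr)\le K\bigl(1+\ln(n''/n')\bigr)e^{-x/K}.$$
Let $I$ be the set of positive integers in $[\lfloor w/\Lambda\rfloor,R\Lambda]$. The two parts of $I$ outside $[n_-,n_+]$ have endpoint ratios $O(\Lambda^3)$. With high probability, therefore,
$$\max_{n\in I}|z_n|^2\le K\ell,\qquad\max_{n\in I\setminus[n_-,n_+]}|z_n|^2\le K\ln\ell.\tag{6}$$
On this event, $u(n)=|z_n|^2/2+o(1)$ uniformly for $n\in I$ with $n\ge n_-$.

Let $\psi(\theta)=\ln\mathbb Ee^{\theta\cdot Z}$ and define
$$M(n)=\frac{\Gamma(k/2)}{\Lambda\pi^{k/2}}\int_{R^{-1/2}\le|\theta|\le w^{-1/2}}e^{\theta\cdot S_n-n\psi(\theta)}\,\frac{d\theta}{|\theta|^k}.$$
The mixing measure has mass one, so $M$ is a positive martingale with $M(0)=1$. It tends to zero as $n\to\infty$ by the strong law.

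Generate the $n$th outcome from the increment of a Brownian motion over $[n-1,n]$. Interpolate by $M(t)=\mathbb E[M(\lceil t\rceil)\mid\mathcal F_t]$ in the Brownian filtration. The interpolation is continuous and stays within a constant factor of $M(\lfloor t\rfloor)$, so it is a vanishing martingale. Ville's inequality gives $\sup_tM(t)=O_P(1)$.

**Lemma 6.** *We have $\sup_{t\le n_-}|M(t)-1|=o_P(1)$. Uniformly over real $t\in[n_-,n_+]$, with $n=\lfloor t\rfloor$,*
$$\underline M(t)=c(n)+o_P(1),\qquad D(t)=e^{u(n)-b}+o_P(1).$$

*Proof.* Work on the event (6). Take an integer $n\in[n_-,n_+]$, write $z=z_n$, and substitute $\theta=v/\sqrt n$. The range of $|v|$ is $[\sqrt{n/R},\sqrt{n/w}]$, which contains $[1/\Lambda,\Lambda]$. We split it into three parts, with all estimates uniform in $n$.

On $|v|\le1/\ell$, the exponent is $o(1)$ and the mixing mass is $c(n)-2\ln\ell/\Lambda$. This part contributes $c(n)+o(1)$.

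On $|v|\ge\ell$, use $\psi(\theta)\ge|\theta|^2/K$ for $|\theta|\le1$. Since $|z|=O(\sqrt\ell)$, the exponent is eventually at most $-|v|^2/(2K)$. This part contributes $o(1)$.

On the remaining annulus, $n\psi(v/\sqrt n)=|v|^2/2+O(\ell^3/\Lambda)$. Its contribution is
$$E_n=(1+o(1))\frac{\Gamma(k/2)}{\Lambda\pi^{k/2}}\,e^{|z|^2/2}\int_{1/\ell\le|v|\le\ell}e^{-|v-z|^2/2}\,\frac{dv}{|v|^k}.$$
If $|z|^2\le\ell$, both $E_n$ and $e^{u(n)-b}$ are $O(\Lambda^{-1/2}\ell^k)=o(1)$.

If $|z|^2>\ell$, the ball $|v-z|\le\ell^{1/4}$ contributes $(1+o(1))(2\pi)^{k/2}|z|^{-k}$ to the integral. The rest contributes $O(\ell^ke^{-\sqrt\ell/4})$. Hence
$$E_n=(1+o(1))\,e^{u(n)-b}\bigl(\ell/u(n)\bigr)^{k/2}.$$
Here $\ell/u(n)$ is bounded above and below, and $E_n\le\sup M=O_P(1)$. It follows that $u(n)\le b+O_P(1)$ uniformly. If $u(n)\ge\ell$, then $\ell/u(n)=1+o_P(1)$. If $u(n)<\ell$, then $e^{u(n)-b}=O(\ell^{-k/2})$. In every case, $E_n=e^{u(n)-b}+o_P(1)$.

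One further outcome multiplies the integrand by $1+O(|\theta|)$. On the first part and on the annulus, $|\theta|\le\ell/\Lambda$. Therefore $|M(t)-M(n)|\le K(\ell/\Lambda)M(n)+o(1)$ for $t\in[n,n+1]$. We have shown, uniformly, that
$$M(t)=c(n)+e^{u(n)-b}+o_P(1).\tag{7}$$

At any deterministic $n\in[n_-,n_+]$, (5) gives $\mathbb Eu(n)\le k$, so $M(n)=c(n)+o_P(1)$. In particular $M(n_-)\to1$ in probability. Since $M(n_-)$ is nonnegative with mean one, it converges in $L^1$. Doob's inequality then proves the first assertion.

That assertion, (7) and the monotonicity of $c$ give $\underline M(t)\ge c(n)-o_P(1)$. For the reverse bound, fix $\eta>0$. Take $O(1/\eta)$ deterministic points from $n_-$ to $n_+$ between which $c$ falls by at most $\eta$. Evaluating $M$ at the last such point not exceeding $t$ gives $\underline M(t)\le c(n)+\eta+o_P(1)$.

Since $\eta$ is arbitrary, the formula for $\underline M$ follows. Subtracting it from (7) gives the formula for $D$. ∎

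### A.5 Proof of Theorem 3

Realize the MDP by giving every pair $(s,a)$ an independent sequence of outcomes with law $p_s$. The $n$th play of a pair uses its $n$th outcome. For each cell $i$, construct $u_i$, $M_i$ and $D_i$ as in Section A.4, and let $n_i$ be its final number of plays.

*Reduction to the cells.* Take any sequence of learners in $\mathcal L(T,\varepsilon,R)$. Each play of a cell costs at least a fixed positive regret, so $n_i=O_P(R)$. With $n(s)=\sum_an(s,a)$, we have the identity
$$\frac L2=\sum_{s,a}n(s,a)\,\mathrm{KL}(\hat p_{s,a}\|p_s)-\sum_sn(s)\,\mathrm{KL}(\hat p_s\|p_s).$$

Fix $s$. Positivity of the transition probabilities gives $n(s)\ge T/K$ with high probability. The sum of $Z$ over all transitions from $s$ is a martingale with bounded increments, so it is $O_P(\sqrt T)$.

Removing the plays of cells changes the count by $O_P(R)=o_P(T)$. By Doob's inequality, it changes the sum by $O_P(\sqrt R)=o_P(\sqrt T)$. By (5), the myopic and pooled terms for $s$ therefore cancel up to $o_P(1)$. Thus
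$$L/2=\sum_{i=1}^mu_i(n_i)+o_P(1).\tag{8}$$

*Upper bound.* With high probability, $\lfloor w/\Lambda\rfloor\le n_i\le R\Lambda$. The upper inequality follows from $n_i=O_P(R)$. The lower one is trivial if $w<\Lambda$. Otherwise $w=\varepsilon T\ge\Lambda$, and $n_i$ stochastically dominates a binomial variable with mean at least $w/K$, so Chebyshev's inequality applies.

If $n_i\in[n_-,n_+]$, Lemma 6 applies. If not, (5) and (6) give $e^{u_i(n_i)-b}=o_P(1)$. In both cases,
$$e^{u_i(n_i)-b}\le D_i(n_i)+o_P(1).$$
Since $\sup D_i=O_P(1)$, equation (8) yields
$$e^{L/2-mb}\le\prod_iD_i(n_i)+o_P(1).$$

Regard the initial state, the outcomes of the myopic pairs and the learner's random seed as auxiliary randomness. The successive plays of cells then form a schedule. Theorem 2 and the continuity of $F_m$ give
$$\limsup\mathbb P(L>2mb+2y)\le1-F_m(y).$$
The sequence of learners was arbitrary, so this also bounds the supremum.

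*Lower bound: choice of inputs.* Fix $\delta>0$. By Lemma 1 and the right-continuity of the $C_i$, there are levels $0<\rho_1<\dots<\rho_J$ and $\eta>0$ such that the event
$$\mathcal E=\Bigl\{\rho_j^m\prod_iC_i(\rho_j+\eta)>e^{y+2\eta}\text{ for some }j\Bigr\}$$
has probability at least $1-F_m(y)-\delta$. These choices depend only on $m$, $y$ and $\delta$. Run Algorithm 1 with these levels and $y'=y+\eta$.

The search requests at most $mn_+$ outcomes. The expected number of other plays of cells is $O(w)$. The expected regret is thus $O(w+R/\Lambda^2)=o(R)$, so the learner eventually belongs to $\mathcal L(T,\varepsilon,R)$. Each request has bounded expected waiting time, so with high probability the search ends before $T$.

With high probability the search is not skipped, and $\tilde p_s-p_s=O_P(T^{-1/2})$. Since $n_+/T\le\Lambda^{-2}$, equations (5) and (6) give
$$\tilde u_i(n)=u_i(n)+o_P(1)\quad\text{uniformly on }[n_-,n_+].\tag{9}$$

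*The search reaches its target.* Each $C_i(\rho_j+\eta)$ is positive and has a fixed law. By Lemma 6, $M_i$ stays near one until $n_-$, and $\underline M_i(n_+)=o_P(1)$. So with high probability every $\tau_i(\rho_j+\eta)$ lies in $[n_-,n_+]$.

At $n=\lfloor\tau_i(\rho_j+\eta)\rfloor$, Lemma 6 and (9) give
$$e^{\tilde u_i(n)-b}-\rho_jc(n)=\eta\,C_i(\rho_j+\eta)+o_P(1),$$
which is positive with high probability. Hence $\nu_{ij}$ exists and is at most $n$. Since $c$ is decreasing,
$$e^{\tilde u_i(\nu_{ij})-b}\ge\rho_jc(n)=\rho_jC_i(\rho_j+\eta)+o_P(1).$$
On $\mathcal E$, apart from an event of vanishing probability, the search therefore ends in some round $j$ with
$$\sum_i\bigl(\tilde u_i(\nu_{ij})-b\bigr)\ge y+\eta.\tag{10}$$

*Exploration does not erase the evidence.* Put $B=\lceil w\Lambda\rceil$. Unrequested plays of cells number $O_P(w)$, so $\nu_{ij}\le n_i\le\nu_{ij}+B$ with high probability.

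By Hoeffding's maximal inequality, the partial sums of a cell oscillate by more than $g^{1/4}\sqrt B$ on $[gB,(g+2)B]$ with probability at most $Ke^{-\sqrt g/K}$. Sum this over integers $g\ge\lfloor n_-/B\rfloor$, a lower limit asymptotic to $\Lambda$. The total tends to zero.

Together with (6), this gives $|z_{n'}-z_n|=O(\Lambda^{-1/4})$ with high probability, uniformly for $n\in[n_-,n_+]$ and $n\le n'\le n+B$. By (5) and (6), it follows that $u_i(n_i)=u_i(\nu_{ij})+o_P(1)$.

Combining this with (8), (9) and (10), we obtain
$$\liminf\mathbb P(L>2mb+2y)\ge1-F_m(y)-\delta.$$
Since $\delta$ is arbitrary, the theorem follows. ∎
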